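# Exact transport constants in the central limit theorem for empirical tangent laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

The normalized fluctuation of $n$ independent observations converges to a Gaussian tangent law in $H^{-s}$ for $s>d/2$. We determine the first-order asymptotics of the quadratic Wasserstein distance between the two laws on the torus $\mathbb T^d$. The result holds in every dimension, for every smooth positive density and every such $s$, in the spectral Sobolev norm of the density. There is a transition at $s=d$. Above it the squared distance is asymptotic to an explicit cubic action divided by $n$. At $s=d$ it is asymptotic to an explicit multiple of $(\log n)/n$. In both cases the optimal displacement is, to leading order, an explicit quadratic function of the Gaussian. Below the transition the order is $n^{1-2s/d}$, and the constant involves the cost per unit volume of coupling Poisson noise to white noise. For $s\ge d$ we also find how many observations per point are necessary and sufficient for a cloud of empirical fluctuations to attain the Gaussian sampling constant.

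**Contents**

1 Introduction

2 The cubic action at and above the logarithmic borderline
2.1 Tangent fluctuations and their optimal Gaussian coupling
2.2 Spectral estimates
2.3 An approximate Gaussian integration by parts
2.4 Conditional transport of a spectral block
2.5 The sharp cost of a block
2.6 Summing the blocks

3 The constant below the borderline
3.1 Poisson noise against white noise
3.2 Localization at short heat times
3.3 Restoring the low modes

4 The group-size threshold for empirical clouds
4.1 Additivity of the two errors
4.2 Separation of frequencies

## 1 Introduction

Schubr [1] computed how well a cloud of $N$ samples approximates the Gaussian tangent law at a density $f$. That law is itself a limit, since data supply only the fluctuation of $n$ observations. In [1, Theorem 2.5] the difference is shown to be negligible on the circle when $n\gg(\log N\log\log N)^8$.

Here we compute the difference. Let $f$ be smooth and positive on $\mathbb T^d$. Let $\mathcal W_n$ be the $W_2$ distance between the law of the fluctuation and its Gaussian limit, in the spectral $H^{-s}$ norm used in [1]. We prove

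$$
\mathcal W_n^2\sim
\begin{cases}
\mathcal K_{d,s}\,\big(\int f^{1-2s/d}\big)\; n^{1-2s/d}, & d/2<s<d,\\[2pt]
\mathcal K_d\,\big(\int f^{-1}\big)\; n^{-1}\log n, & s=d,\\[2pt]
A_\infty\, n^{-1}, & s>d.
\end{cases}
$$

All three constants are positive and finite. The constants $\mathcal K_d$ and $A_\infty$ are explicit, while $\mathcal K_{d,s}$ is an infinite-volume limit. On the circle with $s=1$, the sharp condition on the group size turns out to be $n\gg\log N\log\log N$. Section 2 treats $s\ge d$, Section 3 treats $s<d$, and Section 4 treats clouds.

## 2 The cubic action at and above the logarithmic borderline

We construct a coupling whose mean square error per mode, near the $j$th mode, is of order $j/n$, with no logarithmic loss up to $j=n$. We then identify the exact cost of each spectral block. For $s\ge d$ these costs add up to the full distance.

### 2.1 Tangent fluctuations and their optimal Gaussian coupling

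Let $d\ge1$, and let $\mu=f\,dx$ be a probability measure on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $f$ smooth and strictly positive. The operator $L=-\Delta-\nabla\log f\cdot\nabla$ has a real orthonormal eigenbasis $\varphi_0=1,\varphi_1,\dots$ in $L^2(\mu)$. Its eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ are asymptotic to a constant times $j^{2/d}$. Fix $s>d/2$ and put

$$
b=2s/d,\qquad c_j=\lambda_j^{-1}(1+\lambda_j)^{1-s},\qquad a_j=1/c_j,\qquad \|x\|_c^2=\sum_{j\ge1}c_jx_j^2 .
$$

The weights are nonincreasing, and $c_j\sim c_*j^{-b}$ for some $c_*>0$. We write $|x|$ for the Euclidean norm and $x_B$ for restriction to an index set $B$.

Let $X_1,\dots,X_n$ be independent with law $\mu$, and let $Z=(Z_j)_{j\ge1}$ be a standard Gaussian sequence. Define

$$
\xi_j=n^{-1/2}\sum_{i=1}^n\varphi_j(X_i),\qquad \mathcal W_n^2=\min\mathbb E\|\xi-Z\|_c^2,
$$

where the minimum is over couplings. Multiplication by $\sqrt f$ conjugates $L$ to the operator $2S$ of [1]. The Gaussian limit is therefore the tangent law $\mathcal N(0,C_0)$ of [1], with Sobolev order $r=s-1$.

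Put $\kappa_{jkl}=\int\varphi_j\varphi_k\varphi_l\,d\mu$ and ${:}x_kx_l{:}=x_kx_l-\delta_{kl}$. For a finite set $B$ of positive integers let

$$
A(B)=\frac16\sum_{j,k,l\in B}\frac{\kappa_{jkl}^2}{a_j+a_k+a_l},\qquad
Q^B_j(x)=\frac{\mathbf 1_{j\in B}}2\sum_{k,l\in B}\frac{a_j\,\kappa_{jkl}}{a_j+a_k+a_l}\,{:}x_kx_l{:}\,.
$$

Symmetrizing in $j,k,l$ gives $\mathbb E\|Q^B(Z)\|_c^2=A(B)$. Write $A_n$ and $Q^n$ when $B=\{1,\dots,n\}$, and put $A_\infty=\lim A_n$.

**Theorem 2.1.** *For $s\ge d$ we have $n\mathcal W_n^2\sim A_n$. If $s>d$, then $0<A_\infty<\infty$. If $s=d$, then*

$$
\frac{n\,\mathcal W_n^2}{\log n}\longrightarrow\mathcal K_d\int_{\mathbb T^d}\frac{dx}{f},\qquad
\mathcal K_d=\frac{\operatorname{vol}\{(u,v)\in\mathbb R^d\times\mathbb R^d:\ |u|^{2d}+|v|^{2d}+|u+v|^{2d}\le1\}}{3(2\pi)^{2d}} .
$$

**Theorem 2.2.** *Let $s\ge d$. Every sequence of couplings with $\mathbb E\|\xi-Z\|_c^2\sim\mathcal W_n^2$ satisfies*

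$$
\mathbb E\big\|\xi-Z-n^{-1/2}Q^n(Z)\big\|_c^2=o(\mathcal W_n^2).
$$

The circle law of [1, Section 2] has $d=s=1$ and lies on the borderline, with $\mathcal K_1=1/(12\sqrt3\,\pi)$. For $f=1$, this is the sharp constant for coupling the uniform empirical process to a Brownian bridge in $L^2$ modulo constants.

For real random variables, the exact Wasserstein constant in the central limit theorem is due to Rio [2]. Polynomial corrections and third-moment leading terms in fixed dimension appear in Davie [3] and Bonis [4]. Theorem 2.2 is an infinite-dimensional form of this Cornish–Fisher correction. The bound of Eldan, Mikulincer and Zhai [5], applied to an optimal spectral truncation, gives $\mathcal W_n^2\le C(n^{-1}\log n)^{1-1/b}$. Strong approximations [6, 7, 8] give coupling rates for empirical processes in supremum norms, without the present constants.

We use the Ornstein–Uhlenbeck interpolation of [9]. Following [10], we use the Gram matrix of gradients of eigenfunctions as a Stein kernel, and we invert it approximately as in Malliavin's integration by parts. Successive conditional coupling is classical; see [6, 11].

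Constants $C$ depend on $d,f,s$, and subscripts indicate further dependence. We assume $n\ge2$.

### 2.2 Spectral estimates

If $g$ lies in the span of $\varphi_1,\dots,\varphi_J$, elliptic regularity and the Gagliardo–Nirenberg inequality give $\|\nabla^mg\|_\infty\le C\lambda_J^{m/2+d/4}\|g\|_2$. Taking the supremum over $g$ yields

$$
\sup_x\sum_{j\le J}|\nabla^m\varphi_j(x)|^2\le CJ\lambda_J^m\qquad(m=0,1,2).\tag{1}
$$

Bessel's inequality gives the first bound below. Sorting triples by their largest index gives the second:

$$
\sum_{k\le K}\sum_{l\ge1}\kappa_{jkl}^2\le\int\varphi_j^2\sum_{k\le K}\varphi_k^2\,d\mu\le CK,\qquad A(B)\le C\sum_{j\in B}jc_j.\tag{2}
$$

Let $p_t$ be the kernel of $e^{-tL}$ relative to $\mu$, and put $g_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t}$. Since $L$ is conjugate to $-\Delta$ plus a bounded potential, the Feynman–Kac formula gives, uniformly in $x,y$,

$$
p_t(x,y)=\frac{e^{O(t)}}{\sqrt{f(x)f(y)}}\sum_{z\in\mathbb Z^d}g_t(x-y+z).\tag{3}
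$$

Let $\zeta$ be a standard Gaussian sequence independent of the sample. A *standard vector* is a vector $V$ with the law of $(\alpha_k\xi_k+(1-\alpha_k^2)^{1/2}\zeta_k)_k$, where $|\alpha_k|\le1$. An array is *separable* if

$$
m_{jkl}=\int u_j(t)v_k(t)w_l(t)\,\nu(dt),
$$

with $|u_j|,|v_k|,|w_l|\le1$ and with the mass of $\nu$ bounded uniformly in $n$. Given $\eta\in(0,1)$, a *tame matrix* is a finite matrix

$$
\mathcal M_{jl}=\sum_{k\le K}m_{jkl}\kappa_{jkl}V_k,
$$

where $m$ is separable, $V$ is standard and $K=O(n^{1-\eta})$.

**Lemma 2.3.** *(a) If $V$ is standard and $t_{kl}=0$ for $k>J$, then*

$$
\mathbb E\Big(\sum_{k,l} t_{kl}\,{:}V_kV_l{:}\Big)^2\le(2+CJ/n)\sum_{k,l} t_{kl}^2 .
$$

*(b) Let $\mathcal M$ be tame, and let $U\ge0$ have fourth moment bounded by a fixed power of $n$. Then, for $i=1,2$,*

$$
\mathbb E\big[\|\mathcal M\|_{\rm op}^i\,U\big]\le n^{i(1/2-\eta/4)}\,\mathbb EU+O(n^{-2}).
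$$

*Proof.* (a) The Gaussian part of the variance is at most $2\sum t_{kl}^2$. The fourth cumulant contributes at most $n^{-1}\int h^2d\mu$, where $h=\sum t_{kl}\alpha_k\alpha_l\varphi_k\varphi_l$. Cauchy–Schwarz in $k$ and (1) give $\int h^2d\mu\le CJ\sum t_{kl}^2$.

(b) By Minkowski's inequality it suffices to bound the moments of $\|\mathcal M\|_{\rm op}$ when $m_{jkl}=u_jv_kw_l$. Up to diagonal contractions, $\mathcal M$ is then a compression of multiplication by $g=\sum_{k\le K}v_kV_k\varphi_k$. Hence $\|\mathcal M\|_{\rm op}\le\|g\|_\infty$.

By (1), $g(x)$ has variance at most $CK$, and its non-Gaussian summands are bounded by $CK/\sqrt n$. Its $p$th moment is therefore at most $C_pK^{p/2}$. Likewise, that of $\nabla g(x)$ is at most $C_p(K\lambda_K)^{p/2}$. For $p>d$, the inequality $\|g\|_\infty\le C_p\|g\|_p^{1-d/p}\|g\|_{W^{1,p}}^{d/p}$ now gives

$$
\mathbb E\|g\|_\infty^p\le C_pK^{p/2+1}.
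$$

Thus the event $\|\mathcal M\|_{\rm op}>n^{1/2-\eta/4}$ has probability smaller than every power of $1/n$. Hölder's inequality on that event finishes the proof. □

### 2.3 An approximate Gaussian integration by parts

Put $\beta=1/(2d)$. For $j\le n$ let

$$
\sigma_j^2=\tfrac12(j/n)^{1+\beta},\qquad \rho_j=(1-\sigma_j^2)^{1/2},\qquad Y_j=\rho_j\xi_j+\sigma_j\zeta_j,
$$

and set $Y_j=\xi_j$ for $j>n$. Then

$$
\mathbb E(\xi_j-Y_j)^2\le (j/n)^{1+\beta}\,\mathbf 1_{j\le n}.\tag{4}
$$

The identity $L(\varphi_j\varphi_k)=(\lambda_j+\lambda_k)\varphi_j\varphi_k-2\nabla\varphi_j\cdot\nabla\varphi_k$ gives

$$
\theta_{jkl}:=\lambda_j^{-1}\int\varphi_l\,\nabla\varphi_j\cdot\nabla\varphi_k\,d\mu=\frac{\lambda_j+\lambda_k-\lambda_l}{2\lambda_j}\,\kappa_{jkl}.\tag{5}
$$

**Proposition 2.4.** *Let $M\ge2$, $J\le n$ and $\varepsilon=J/n$, and let $B$ be a set of integers in $[J/M,J]$. There is a random vector $R=(R_j)_{j\in B}$, with each moment bounded by a power of $n$, such that*

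$$
\mathbb E\big[Y_jF(Y_{\le J})-\partial_jF(Y_{\le J})\big]=\mathbb E\big[R_jF(Y_{\le J})\big]\qquad(j\in B)\tag{6}
$$

*whenever $F$ is $C^1$ and $F,\nabla F$ have polynomial growth. Moreover*

$$
\mathbb E|R|^2\le C_MJ\varepsilon,\qquad \mathbb E|R-R^*|^2\le C_MJ\varepsilon^{1+\beta},\qquad
R_j^*=n^{-1/2}\sum_{k\le J}\sum_{l\ge1}\theta_{jkl}\,{:}\xi_k\xi_l{:}\,.
$$

*Proof.* Work on $(\mathbb T^d)^n$ with the measure $\mu^{\otimes n}$, and let $\nabla^*$ be the adjoint of the gradient. Then $\nabla^*\nabla\xi_k=\lambda_k\xi_k$. For a smooth vector field $U$, two integrations by parts express $\mathbb E(\nabla^*U)^2$ as $\mathbb E\operatorname{tr}(\nabla U)^2$ plus the mean of the Hessian of $-\sum_i\log f(X_i)$ evaluated on $U$. Therefore

$$
\mathbb E(\nabla^*U)^2\le\mathbb E|\nabla U|^2+C\,\mathbb E|U|^2.\tag{7}
$$

**The identity.** For $k\le J$ put $\psi_k=\lambda_k^{-1/2}\nabla\varphi_k$ and $\Xi_k=\lambda_k^{-1/2}\nabla\xi_k$. Let $\psi$ be the $J\times d$ matrix with rows $\psi_k$. The Gram matrix of the $\Xi_k$ is

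$$
I+\Theta=\frac1n\sum_{i}\psi\psi^{\mathsf T}(X_i),\qquad\mathbb E\Theta=0 .
$$

Define

$$
U_j^{(m)}=\lambda_j^{-1/2}\sum_{k\le J}(\Theta^m)_{jk}\,\Xi_k,\qquad U_j=U_j^{(0)}-U_j^{(1)}+U_j^{(2)}.
$$

Since $(I-\Theta+\Theta^2)(I+\Theta)=I+\Theta^3$,

$$
U_j\cdot\nabla Y_k=\rho_k\big(\delta_{jk}+(\lambda_k/\lambda_j)^{1/2}(\Theta^3)_{jk}\big).
$$

Integrate $F(Y_{\le J})$ by parts along $U_j$, and integrate the terms containing $\Theta^3$ by parts in $\zeta$. As $\nabla^*U_j^{(0)}=\xi_j$, this gives (6) with

$$
R_j=Y_j-\frac{\xi_j}{\rho_j}+\frac{\nabla^*U_j^{(1)}-\nabla^*U_j^{(2)}+R_j^\sharp}{\rho_j},\qquad
R^\sharp_j=\sum_{k\le J}\Big(\frac{\lambda_k}{\lambda_j}\Big)^{1/2}(\Theta^3)_{jk}\frac{\rho_k\zeta_k}{\sigma_k}.
$$

This vector is bounded by a power of $n$ times $1+|\zeta_{\le J}|$. Also $\mathbb E(Y_j-\xi_j/\rho_j)^2\le2\sigma_j^2$ and $0\le\rho_j^{-1}-1\le\varepsilon$. It remains to estimate the three terms in the numerator.

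**Matrix moments.** Write $\|P\|_{(p)}=(J^{-1}\mathbb E\operatorname{tr}|P|^p)^{1/p}$. For independent centered symmetric matrices and $p\ge2$, the noncommutative Rosenthal inequality [12] states that

$$
\Big\|\sum_iP_i\Big\|_{(p)}\le C_p\Big\|\Big(\sum_i\mathbb EP_i^2\Big)^{1/2}\Big\|_{(p)}+C_p\Big(\sum_i\|P_i\|_{(p)}^p\Big)^{1/p}.
$$

Consider an average of $n$ independent copies of a positive semidefinite matrix with norm at most $CJ$ and mean at most $CI$. By this inequality, it differs from its mean by at most $C_p(\varepsilon^{1/2}+\varepsilon^{1-1/p})\le C_p\varepsilon^{1/2}$ in $\|\cdot\|_{(p)}$.

Dyadic summation of (1) gives $\sum_k|\psi_k|^2\le CJ$ and $\sum_k|\nabla\psi_k|^2\le CJ\lambda_J$. So the estimate applies to $I+\Theta$. It also applies to

$$
H=\frac1{n\lambda_J}\sum_{i}\sum_{\alpha=1}^d\partial_\alpha\psi\,\partial_\alpha\psi^{\mathsf T}(X_i),
$$

whose mean is at most $CI$ by the elliptic bound $\|\nabla^2g\|_2\le C\|Lg\|_2$.

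For a coordinate $\iota=(i,\alpha)$ of $(\mathbb T^d)^n$,

$$
\partial_\iota\Theta=n^{-1}(\partial_\alpha\psi\,\psi^{\mathsf T}+\psi\,\partial_\alpha\psi^{\mathsf T})(X_i).
$$

Using $(P+P^{\mathsf T})^2\le2(PP^{\mathsf T}+P^{\mathsf T}P)$, we obtain

$$
\Lambda:=\sum_\iota(\partial_\iota\Theta)^2\le C\varepsilon\lambda_J(H+I+\Theta).
$$

Thus

$$
\|\Theta\|_{(p)}\le C_p\varepsilon^{1/2},\qquad\|H\|_{(p)}\le C_p,\qquad\|\Lambda\|_{(p)}\le C_p\varepsilon\lambda_J.\tag{8}
$$

**The divergences.** For $m=1,2$ we have $\sum_{j\le J}\lambda_j|U_j^{(m)}|^2=\operatorname{tr}\Theta^{2m}(I+\Theta)$ and

$$
\sum_{j\le J}\lambda_j|\nabla U_j^{(m)}|^2\le2\lambda_J\operatorname{tr}\Theta^{2m}H+2\sum_\iota\operatorname{tr}\big[\partial_\iota(\Theta^m)\,(I+\Theta)\,\partial_\iota(\Theta^m)\big].
$$

For $m=1$ the last sum is $\operatorname{tr}(I+\Theta)\Lambda$. For $m=2$, use the product rule and the inequality

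$$
2\operatorname{tr}(PXP'X)\le\varepsilon^{-1}\operatorname{tr}P^2X^2+\varepsilon\operatorname{tr}P'^2X^2,
$$

with $P=\Theta^2$, $P'=I+\Theta$ and $X=\partial_\iota\Theta$. The sum is then at most

$$
2\operatorname{tr}\Theta^2(I+\Theta)\Lambda+\varepsilon^{-1}\operatorname{tr}\Theta^4\Lambda+\varepsilon\operatorname{tr}(I+\Theta)^2\Lambda .
$$

On $B$ we have $\lambda_J\le C_M\lambda_j$. Hölder's inequality, (7) and (8) therefore give

$$
\sum_{j\in B}\mathbb E(\nabla^*U_j^{(m)})^2\le C_MJ\varepsilon^m\qquad(m=1,2).
$$

**The noise term.** For $K\le J$, Hölder's inequality with exponent $p=2d$ gives

$$
\sum_{k\le K}\mathbb E(\Theta^6)_{kk}\le CK(J/K)^{\beta}\varepsilon^3.
$$

Summing over dyadic $K\le J$,

$$
\sum_{j\in B}\mathbb E(R^\sharp_j)^2\le C_M\sum_K\Big(\frac KJ\Big)^{2/d}\Big(\frac nK\Big)^{1+\beta}K\Big(\frac JK\Big)^{\beta}\varepsilon^3
=C_MJ\varepsilon^{2-\beta}\sum_K\Big(\frac KJ\Big)^{1/d}.
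$$

This is at most $C_MJ\varepsilon^{1+\beta}$, because $\beta\le1/2$.

**The leading term.** The product rule gives

$$
\nabla^*U_j^{(1)}=\sum_{k\le J}(\lambda_k/\lambda_j)^{1/2}\Theta_{jk}\xi_k-n^{-3/2}\sum_ih_j(X_i),\qquad
h_j=\lambda_j^{-1/2}\sum_{k\le J}\nabla(\psi_j\cdot\psi_k)\cdot\psi_k .
$$

The left side is centered. By (5), the first sum on the right, once centered, equals $R_j^*$. Finally,

$$
|h_j|\le CJ\lambda_j^{-1/2}\big(|\nabla\psi_j|+\lambda_J^{1/2}|\psi_j|\big),
$$

so $\sum_{j\in B}h_j^2\le C_MJ^3$. The second term therefore has total variance at most $C_MJ\varepsilon^2$. These estimates prove both assertions. □

### 2.4 Conditional transport of a spectral block

For a block of integers $B=(J_0,J]$ with $J\le n$, put

$$
\mathcal T(B)=\inf\mathbb E\|(Y-Z)_B\|_c^2 .
$$

The infimum is over couplings of $Y_{\le J}$ with a standard Gaussian $Z_B$ that is independent of $Y_{\le J_0}$.

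Such couplings can be concatenated over consecutive blocks. Generate each $Z_B$ from $Y_{\le J}$ and fresh randomness. The earlier Gaussian blocks depend only on $Y_{\le J_0}$ and their own randomness, so $Z_B$ is independent of them. The resulting vector is standard Gaussian, and the costs add.

Let $Z'$ be a further independent standard Gaussian vector indexed by $B$. For $0\le u\le1$ put

$$
\bar u=(1-u^2)^{1/2},\qquad Y^u=(Y_{\le J_0},\,uY_B+\bar uZ').
$$

Call a family of random vectors $v_u\in\mathbb R^B$, bounded in $L^2$, a *velocity* if

$$
\frac d{du}\mathbb E\Phi(Y^u)=\mathbb E\big[v_u\cdot\nabla_B\Phi(Y^u)\big]\qquad(0<u<1,\ \Phi\in C_c^\infty(\mathbb R^J)).
$$

The laws of $Y^u$ then solve the continuity equation with the field $(0,\mathbb E[v_u\mid Y^u])$. The superposition principle [13, Theorem 8.2.1] says that a narrowly continuous solution with a square-integrable field consists of the time marginals of a random integral curve. The first $J_0$ coordinates of this curve are constant, so its endpoints form an admissible coupling. Hence

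$$
\mathcal T(B)^{1/2}\le\int_0^1\big(\mathbb E\|v_u\|_c^2\big)^{1/2}du.\tag{9}
$$

Gaussian integration by parts in $Z'$, followed by (6), gives

$$
\frac d{du}\mathbb E\Phi(Y^u)=\sum_{j\in B}\mathbb E\big[Y_j\partial_j\Phi(Y^u)-u\,\partial_j^2\Phi(Y^u)\big]=\mathbb E\big[R\cdot\nabla_B\Phi(Y^u)\big].
$$

Thus $v_u=R$ is a velocity.

**Proposition 2.5.** *Let $s>d/2$ and $0\le J_0\le n$. There is a standard Gaussian sequence $Z_{>J_0}$, independent of $Y_{\le J_0}$, such that for all $J_0<J_1\le\infty$,*

$$
\mathbb E\|(Y-Z)_{(J_0,J_1]}\|_c^2\le C\sum_{J_0<j\le2J_1}c_j\min(j/n,1).
$$

*The same bound holds with $\xi$ in place of $Y$.*

*Proof.* Divide $(J_0,n]$ into successive blocks $(K,\min(2K,n)]$, starting with the block $\{1\}$ if $J_0=0$. By (9) and Proposition 2.4 with $M=2$, such a block costs at most $Cc_KK^2/n$, and $\{1\}$ costs at most $C/n$. Concatenate these couplings, and take independent Gaussians for $j>n$. The last assertion follows from (4). □

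### 2.5 The sharp cost of a block

In this subsection $s\ge d$. Fix $M\ge2$ and $\eta\in(0,1)$. All estimates are uniform over blocks $B=(J_0,J]$ with

$$
J\le M(J_0+1),\qquad J\le n^{1-\eta}.\tag{10}
$$

On such a block the $a_j$ are comparable, with ratios depending only on $M$. The formula

$$
(a_j+a_k+a_l)^{-1}=\int_0^\infty e^{-t(a_j+a_k+a_l)}\,dt
$$

therefore shows that both $a_J/(a_j+a_k+a_l)$ and $(a_j-a_l)/(a_j+a_k+a_l)$ are separable on $B^3$.

**Proposition 2.6.** *Under (10), with $C$ independent of $M$ and $\eta$,*

$$
(n\mathcal T(B))^{1/2}\le A(B)^{1/2}+C\Big(J_0\sum_{j>J_0}c_j\Big)^{1/2}+o(1).
$$

*Proof.* We modify the velocity $R$ in four steps. Write $v\equiv v'$ if $v$ and $v'$ have the same expected pairing with every $\nabla_B\Phi(Y^u)$.

Call $v$ *negligible* if $\mathbb E|v|^2=o(J^2/n)$ uniformly in $u$. Since $c_j\le C_MJ^{-2}$ on $B$, this implies $n\mathbb E\|v\|_c^2=o(1)$. By Proposition 2.4, $R-R^*$ is negligible. By Lemma 2.3(b), so is $n^{-1/2}\mathcal MR$ for every tame $\mathcal M$.

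**Step 1: truncation.** Fix an integer $M'\ge2$ and put $J'=M'J$. By (1) and (5),

$$
\sum_{j\in B,\ k\le J,\ l>J'}\theta_{jkl}^2\le\frac{1}{\lambda_{J'}}\sum_{j\in B,\ k\le J}\lambda_j^{-2}\int|\nabla(\nabla\varphi_j\cdot\nabla\varphi_k)|^2d\mu\le C_MJ^2M'^{-2/d}.
$$

By Lemma 2.3(a), the terms of $R^*$ with $l>J'$ form a vector $v$ with $n\mathbb E\|v\|_c^2\le C_MM'^{-2/d}$.

In the other terms replace $\xi$ by $Y$. Expanding $Y$ and using Lemma 2.3(a) shows that the change has mean square at most $C\sigma_{J'}^2n^{-1}\sum\theta_{jkl}^2$, which is negligible by (2) and (5). Since $\theta_{jkl}+\theta_{jlk}=\kappa_{jkl}$, what remains is

$$
\frac1{2\sqrt n}\sum_{k,l\le J}\kappa_{jkl}\,{:}Y_kY_l{:}\;+\;\frac1{\sqrt n}\sum_{k\le J<l\le J'}\theta_{jkl}Y_kY_l.\tag{11}
$$

**Step 2: modes outside the block.** Let $R'$ be the vector of Proposition 2.4 for the indices $(J,J']$ in dimension $J'$. For $k\le J<l$, the function $Y_k\partial_j\Phi(Y^u)$ does not depend on $Y_l$. Hence (6) allows us to replace $Y_l$ by $R'_l$ in the second sum of (11). The matrix $(\sum_{k\le J}\theta_{jkl}Y_k)_{j,l}$ is tame by (5), so the resulting vector is negligible.

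The terms of the first sum with $\min(k,l)\le J_0$ form a vector $v$ with

$$
n\mathbb E\|v\|_c^2\le CJ_0\sum_{j>J_0}c_j,
$$

by (2) and Lemma 2.3(a). We are left with the terms having $j,k,l\in B$.

**Step 3: expression in the current position.** Put $P=uY_B+\bar uZ'$ and $P^\perp=\bar uY_B-uZ'$. Both are standard vectors, and $Y_B=uP+\bar uP^\perp$. Combine (6) with the exact Gaussian identity for $Z'$. For functions $F$ of $(Y_{\le J_0},P,P^\perp)$ this gives

$$
\mathbb E[P_lF-\partial_{P_l}F]=u\,\mathbb E[R_lF],\qquad
\mathbb E[P^\perp_lF-\partial_{P^\perp_l}F]=\bar u\,\mathbb E[R_lF].\tag{12}
$$

With $V=2u\bar uP+\bar u^2P^\perp$, we have

$$
\sum_{k,l\in B}\kappa_{jkl}\,{:}Y_kY_l{:}=u^2\sum_{k,l\in B}\kappa_{jkl}\,{:}P_kP_l{:}+\sum_{k,l\in B}\kappa_{jkl}\big(P_l^\perp V_k-\bar u^2\delta_{kl}\big).
$$

Apply the second identity in (12) to $F=V_k\partial_j\Phi(Y^u)$. It shows that the last sum is equivalent to $\bar u\sum_{k,l}\kappa_{jkl}V_kR_l$. After division by $\sqrt n$, this is negligible.

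**Step 4: adjustment to the metric.** Put $m_{jkl}=(a_j-a_l)/(a_j+a_k+a_l)$. Apply the first identity in (12) to $F=P_k\partial_j\Phi(Y^u)$, multiply by $m_{jkl}\kappa_{jkl}$, and sum over $B^3$. The second derivatives of $\Phi$ cancel because $m$ is antisymmetric in $j,l$. Therefore

$$
\sum_{k,l\in B}m_{jkl}\kappa_{jkl}\,{:}P_kP_l{:}\ \equiv\ u\sum_{k,l\in B}m_{jkl}\kappa_{jkl}P_kR_l .
$$

The right side is again negligible after division by $\sqrt n$. Symmetrizing in $k,l$ shows that the left side equals

$$
3Q_j^B(P)-\frac12\sum_{k,l\in B}\kappa_{jkl}\,{:}P_kP_l{:}\,.
$$

We have thus obtained a velocity equal to $3u^2n^{-1/2}Q^B(P)$ plus the errors listed above. Lemma 2.3(a) gives $\mathbb E\|Q^B(P)\|_c^2\le(1+CJ/n)A(B)$, and (2) gives $A(B)\le C_M$. Insert this velocity in (9) and use $\int_0^13u^2du=1$. Let $n\to\infty$ and then $M'\to\infty$. □

**Proposition 2.7.** *Under (10), every coupling satisfies*

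$$
\big|A(B)-\sqrt n\,\mathbb E\langle Q^B(Z),\xi-Z\rangle_c\big|\le n^{1-\eta/4}\,\mathbb E\|(\xi-Z)_B\|_c^2+O(n^{-1}).
$$

*Proof.* Consider the cubic polynomial

$$
\Psi(x)=\frac16\sum_{j,k,l\in B}\frac{\kappa_{jkl}}{a_j+a_k+a_l}\,(x_jx_kx_l-3x_j\delta_{kl}).
$$

Then $\mathbb E\Psi(Z)=0$ and $\partial_j\Psi=c_jQ_j^B$. Since $\mathbb E\xi_j\xi_k\xi_l=\kappa_{jkl}/\sqrt n$, we also have $\mathbb E\Psi(\xi)=A(B)/\sqrt n$.

The Hessian of $\Psi$ is $c_J\mathcal M(x)$, where $\mathcal M$ is linear in $x$ and both $\mathcal M(Z)$ and $\mathcal M(\xi)$ are tame. As $c_J\le c_j$ on $B$, Taylor's formula gives

$$
\big|\Psi(\xi)-\Psi(Z)-\langle Q^B(Z),\xi-Z\rangle_c\big|\le\tfrac12\big(\|\mathcal M(Z)\|_{\rm op}+\|\mathcal M(\xi)\|_{\rm op}\big)\|(\xi-Z)_B\|_c^2 .
$$

Take expectations and apply Lemma 2.3(b). □

### 2.6 Summing the blocks

**The size of the action.** If $s>d$, then $A_\infty<\infty$ by (2). The function $\varphi_1$ changes sign, so $\varphi_1^2$ is not constant. Hence $\kappa_{11l}\ne0$ for some $l\ge1$, and $A_\infty>0$.

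Now let $s=d$. Consider the measures

$$
\nu_h=h^{2d}\sum_{j,k,l\ge0}\kappa_{jkl}^2\,\delta_{h^2(\lambda_j,\lambda_k,\lambda_l)}
$$

on $[0,\infty)^3$. By (3), their Laplace transforms satisfy, as $h\to0$,

$$
h^{2d}\iint\prod_{i=1}^3p_{h^2t_i}(x,y)\,d\mu(x)\,d\mu(y)\longrightarrow\int\frac{dx}f\ \int_{\mathbb R^d}g_{t_1}g_{t_2}g_{t_3}.
$$

Fourier inversion and the continuity theorem show that $\nu_h$ converges vaguely. The limit is $(2\pi)^{-2d}\int f^{-1}$ times the image of $du\,dv$ under $(u,v)\mapsto(|u|^2,|v|^2,|u+v|^2)$. Triples containing the index zero have mass $O(h^d)$ on compact sets, since $\kappa_{0kl}=\delta_{kl}$.

Put $\Omega(u,v)=|u|^{2d}+|v|^{2d}+|u+v|^{2d}$. Since $a_j\sim\lambda_j^d$, the triples with largest eigenvalue in $(h^{-2},e^2h^{-2}]$ contribute to the action an amount converging to

$$
\frac{\int f^{-1}}{6(2\pi)^{2d}}\iint_{1<\max(|u|,|v|,|u+v|)\le e}\frac{du\,dv}{\Omega(u,v)}
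=\frac{\int f^{-1}}{6(2\pi)^{2d}}\;2d\operatorname{vol}\{\Omega\le1\}.
$$

The equality follows from polar coordinates in $\mathbb R^{2d}$. The number of such shells below $\lambda_n$ is asymptotic to $(\log n)/d$. Therefore

$$
A_n\sim\mathcal K_d\Big(\int f^{-1}\Big)\log n .
$$

**Choice of blocks.** Fix an integer $M\ge2$. For $s>d$ use the single block $(0,M]$. For $s=d$ use $B_1=(0,M]$ and $B_i=(M^{i-1},M^i]$ for $2\le i\le I$, where $I$ is maximal with $M^I\le n^{1-\eta}$. Put

$$
\widetilde A=\sum_iA(B_i),\qquad\widetilde Q=\sum_iQ^{B_i}(Z).
$$

Orthogonality of Hermite polynomials gives $\mathbb E\|Q^n(Z)-\widetilde Q\|_c^2=A_n-\widetilde A$.

For $s>d$ this difference is at most $C\sum_{j>M}jc_j$. For $s=d$, consider the triples with largest index in $B_i$ and smallest index at most $M^{i-1}$. By (2) they contribute at most $CM^{i-1}\sum_{j>M^{i-1}}c_j\le C$. Hence

$$
A_n-\widetilde A\le C\big(\eta+1/\log M\big)\log n+C\log M .
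$$

In both cases, $\limsup_n(1-\widetilde A/A_n)$ tends to zero as $M\to\infty$ and $\eta\to0$.

**Upper bound.** Concatenate the couplings of Proposition 2.6, and use Proposition 2.5 beyond the last block. For $s>d$ this gives

$$
n\mathbb E\|Y-Z\|_c^2\le\widetilde A+C\sum_{j>M}jc_j+o(1).
$$

For $s=d$ we have $A(B_i)\le C\log M$, and we obtain

$$
\begin{aligned}
n\mathbb E\|Y-Z\|_c^2&\le\sum_{i\le I}\big(A(B_i)^{1/2}+C\big)^2+C(\eta\log n+\log M)\\
&\le\widetilde A+C\big(\eta+(\log M)^{-1/2}\big)\log n+C\log M .
\end{aligned}
$$

By (4), $n\mathbb E\|\xi-Y\|_c^2\le\sum_{j\le n}jc_j(j/n)^\beta$. This is $O(1)$ for $s=d$ and $o(1)$ for $s>d$. Thus $\limsup n\mathcal W_n^2/A_n\le1$.

**Lower bound and the optimal displacement.** For any coupling put $w_n^2=n\mathbb E\|\xi-Z\|_c^2$. Summing Proposition 2.7 over the blocks gives

$$
0\le\mathbb E\|\sqrt n(\xi-Z)-\widetilde Q\|_c^2=\big(1+O(n^{-\eta/4})\big)w_n^2-\widetilde A+o(1).\tag{13}
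$$

Hence $\liminf n\mathcal W_n^2/A_n\ge1$, which completes the proof of Theorem 2.1. If $w_n^2\sim A_n$, then (13) gives

$$
\mathbb E\|\sqrt n(\xi-Z)-Q^n(Z)\|_c^2\le4(A_n-\widetilde A)+o(A_n).
$$

Letting $M\to\infty$ and $\eta\to0$ proves Theorem 2.2. □

The lower bound involves only the coordinates in the blocks. It therefore also proves

$$
\min\mathbb E\|(\xi-Z)_{\le J}\|_c^2\sim\mathcal W_n^2\tag{14}
$$

when $s>d$ and $J\to\infty$, and when $s=d$ and $\log J\sim\log n$.

## 3 The constant below the borderline

For $d/2<s<d$ the cost comes from modes of index comparable to $n$, which resolve individual observations. We show that this part of the problem is local, and that the lower modes can be corrected without changing its cost.

### 3.1 Poisson noise against white noise

For a compactly supported distribution $\mathcal F$ on $\mathbb R^d$ and $T>0$, put

$$
\|\mathcal F\|_T^2=\frac1{\Gamma(s)}\int_0^Tt^{s-1}\|g_{t/2}*\mathcal F\|_{L^2(\mathbb R^d)}^2\,dt .
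$$

Let $\Pi$ be a unit Poisson process and $\dot W$ a unit white noise on $[0,\ell)^d$. Define

$$
e(\ell,T)=\ell^{-d}\inf\mathbb E\big\|(\Pi-dx-\dot W)\mathbf 1_{[0,\ell)^d}\big\|_T^2,
$$

where the infimum is over couplings. This is finite because $s>d/2$.

**Theorem 3.1.** *Let $d/2<s<d$. The limits*

$$
e(T)=\lim_{\ell\to\infty}e(\ell,T),\qquad\mathcal K_{d,s}=\lim_{T\to\infty}e(T)
$$

*exist, and $0<\mathcal K_{d,s}<\infty$. For every smooth positive density $f$ on $\mathbb T^d$,*

$$
n^{b-1}\mathcal W_n^2\longrightarrow\mathcal K_{d,s}\int_{\mathbb T^d}f^{1-b}\,dx .
$$

Random matching shows a similar pattern, with an explicit logarithmic constant in the critical dimension [14] and an infinite-volume constant above it [15]. That problem compares measures on the base space, whereas ours compares laws of random fields. We borrow the subdivision into cubes from that literature. Lower bounds based on the nonnegativity of an empirical measure are developed in [16].

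### 3.2 Localization at short heat times

Let $\mathcal W_{n,T}$ be defined as $\mathcal W_n$, with the weights

$$
c_j^T=\frac1{\Gamma(s)}\int_0^{Tn^{-2/d}}t^{s-1}e^{-t\lambda_j}\,dt\le\lambda_j^{-s}.
$$

**Proposition 3.2.** *The limit $e(T)$ exists, and*

$$
n^{b-1}\mathcal W_{n,T}^2\longrightarrow\int f^{1-b}\,e(Tf^{2/d})\,dx .
$$

*Proof.* For a random field $\mathcal F$ on the torus put

$$
\mathcal E(\mathcal F)^2=\frac{n^{b-1}}{\Gamma(s)}\int_0^{Tn^{-2/d}}t^{s-1}\int\mathbb E\langle\mathcal F,k_t(x,\cdot)\rangle^2\,dx\,dt,\qquad k_t(x,y)=\sqrt{f(x)}\,p_{t/2}(x,y).
$$

Then $n^{(b-1)/2}\mathcal W_{n,T}$ is the infimum of $\mathcal E$ over coupled differences of the empirical field $n^{-1/2}(\sum_i\delta_{X_i}-n\mu)$ and the Gaussian $\mu$-bridge.

Say that $\mathcal F$ has *variance at most $v$* if $\mathbb E\langle\mathcal F,g\rangle^2\le v\int g^2dx$ for all bounded $g$. By (3), this implies $\mathcal E(\mathcal F)^2\le C_Tv$. Also $\mathcal E(\mu)^2=O(1/n)$. Here and below, $C_T$ is bounded for bounded $T$.

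**Reduction to independent cubes.** Fix $\ell$, and put $m=\lfloor n^{1/d}/\ell\rfloor$ and $n'=(m\ell)^d\sim n$. Tile the torus by cubes $\Box$ of side $1/m$. Let $\bar f$ be equal on each cube to the central value $f_\Box$.

Replacing the sample size by a Poisson variable of mean $n$ changes the empirical field by a field of variance $O(n^{-1/2})$, plus an $L^2$-bounded multiple of $\mu$. The bridge differs from a white noise of intensity $f$ by another such multiple. Next change the Poisson intensity to $n'\bar f$ by thinning and superposition, and change the white noise intensity to $\bar f$ by multiplication. The centered and normalized fields change by fields of variance $o(1)$.

By the triangle inequality,

$$
n^{(b-1)/2}\mathcal W_{n,T}=\inf\mathcal E(\mathcal F)+o(1),\qquad\mathcal F=n'^{-1/2}(\Pi-n'\bar f\,dx)-\dot W.
$$

The infimum is over couplings of a Poisson process $\Pi$ of intensity $n'\bar f$ and a white noise $\dot W$ of intensity $\bar f$. In every such coupling, $\mathcal F$ has variance at most $4\|f\|_\infty$.

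**Localization of the kernel.** Let $t\le Tn^{-2/d}$. For $x,y$ in the same cube, (3) gives

$$
k_t(x,y)=(1+o(1))f_\Box^{-1/2}g_{t/2}(x-y)
$$

uniformly. The integral of $k_t^2$ over pairs in different cubes is at most $Ct^{-d/2}m\sqrt t\le C_Tt^{-d/2}/\ell$. The same bound holds for

$$
\sum_\Box\int_{x\in\mathbb R^d\setminus\Box}\int_{y\in\Box}g_{t/2}(x-y)^2\,dy\,dx.
$$

The variance bound on $\mathcal F$ turns these kernel estimates into

$$
\mathcal E(\mathcal F)=\Big(n'^{\,b-1}\sum_\Box f_\Box^{-1}\,\mathbb E\|\mathcal F\mathbf 1_\Box\|^2_{Tn'^{-2/d}}\Big)^{1/2}+O_T(\ell^{-1/2})+o(1),
$$

uniformly over couplings.

The infimum of this sum is the sum of the infima. Indeed, a global coupling restricts to each cube, and independent couplings on the cubes form a global one. Dilating $\Box$ by $(n'f_\Box)^{1/d}$ gives

$$
\inf\mathbb E\|\mathcal F\mathbf 1_\Box\|^2_{Tn'^{-2/d}}=n'^{\,1-b}f_\Box^{2-b}\,|\Box|\;e\big(\ell f_\Box^{1/d},Tf_\Box^{2/d}\big).
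$$

Consequently

$$
n^{(b-1)/2}\mathcal W_{n,T}=\Big(\int\bar f^{\,1-b}\,e(\ell\bar f^{1/d},T\bar f^{2/d})\,dx\Big)^{1/2}+O_T(\ell^{-1/2})+o(1).\tag{15}
$$

First take $f=1$. For every $\ell$, all limit points of the left side lie within $C_T\ell^{-1/2}$ of $e(\ell,T)^{1/2}$. Hence $e(T)$ exists, and

$$
|e(\ell,T)^{1/2}-e(T)^{1/2}|\le C_T\ell^{-1/2}.
$$

The variance bound also gives $0\le e(T')-e(T)\le C\int_T^{T'}t^{s-1-d/2}dt$ for $T'>T$, so $e$ is continuous. For general $f$, let $n\to\infty$ and then $\ell\to\infty$ in (15). □

Since $c_j^T\le Cc_j$, Proposition 2.5 gives $\mathcal W_{n,T}^2\le Cn^{1-b}$ uniformly in $T$. Thus $e(T)$ increases to a finite limit $\mathcal K_{d,s}$.

To see that this limit is positive, take $f=1$ and $n^{-2/d}\le t\le2n^{-2/d}$. The empirical field tested against $p_{t/2}(x,\cdot)$ is at least $-\sqrt n$. Its Gaussian counterpart has variance $p_t(x,x)-1\asymp n$. In any coupling their mean square difference is therefore at least a constant times $n$. Integrating in $x$ and $t$ gives $e(2)>0$.

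### 3.3 Restoring the low modes

Put $w=\mathcal K_{d,s}\int f^{1-b}$. By Proposition 3.2 and monotone convergence,

$$
w=\lim_{T\to\infty}\lim_{n\to\infty}n^{b-1}\mathcal W_{n,T}^2.
$$

For $0<\varepsilon<1$ define

$$
h_n(\varepsilon)=n^{b-1}\min\mathbb E\|(\xi-Z)_{>\varepsilon n}\|_c^2 .
$$

For fixed $\varepsilon$, the ratio $c_j^T/c_j$ is uniformly close to one on $j>\varepsilon n$ when $T$ and $n$ are large. For fixed $T$, we have $c_j^T\le(1+o(1))c_j$ on that range, while $\sum_{j\le\varepsilon n}c_j^T\le C\varepsilon T^sn^{1-b}$. These two comparisons give, respectively,

$$
\limsup_nh_n(\varepsilon)\le w,\qquad\lim_{\varepsilon\to0}\liminf_nh_n(\varepsilon)\ge w.\tag{16}
$$

In particular $\liminf n^{b-1}\mathcal W_n^2\ge w$.

For the upper bound put $J=\lfloor\varepsilon n\rfloor$ and $J_1=\lfloor\sqrt\varepsilon\,n\rfloor$. Call a cost *small* if its upper limit in $n$, after multiplication by $n^{b-1}$, tends to zero with $\varepsilon$. Coordinates beyond $n^2$ cost $o(n^{1-b})$ in every coupling, so we omit them.

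Couple $\xi$ with a Gaussian vector $Z^\circ_{>J}$ attaining $h_n(\varepsilon)$, independently of $\zeta$. The cost of this coupling on $(J,J_1]$ is at most

$$
n^{1-b}\big(h_n(\varepsilon)-h_n(\sqrt\varepsilon)\big),
$$

which is small by (16). Consider the hybrid vector

$$
V=(Y_{\le J},\,Z^\circ_{>J}).
$$

By (4), $\mathbb E\|\xi-V\|_c^2$ exceeds $n^{1-b}h_n(\varepsilon)$ by at most a small cost. It remains to couple $V$ to a standard Gaussian at small cost.

On the first $J_1$ coordinates, $V$ differs from $\xi$ by a small cost. By Proposition 2.5, $\xi_{\le J_1}$ can be coupled to a Gaussian at cost at most $C\varepsilon^{1-b/2}n^{1-b}$, which is small because $b<2$. Hence $V_{\le J_1}$ can be coupled at small cost to a standard Gaussian $Z_{\le J_1}$, generated from $V_{\le J_1}$ and fresh randomness.

The remaining coordinates of $V$ are Gaussian, but they may depend on $V_{\le J_1}$. We bound this dependence by mutual information. Since $Z^\circ_{>J_1}$ is independent of $Z^\circ_{(J,J_1]}$, the chain rule, data processing and Gaussian maximum entropy give

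$$
\mathrm I(Z^\circ_{>J_1};V_{\le J_1})\le \mathrm I(Z^\circ_{>J};Y_{\le J})\le \mathrm I(\xi_{\le J};Y_{\le J})\le\sum_{j\le J}\log\frac1{\sigma_j}\le C\varepsilon n\log\frac e\varepsilon .
$$

Talagrand's inequality [11] states that the squared Euclidean $W_2$ distance from a law to the standard Gaussian is at most twice its relative entropy. Apply it conditionally on $V_{\le J_1}$. It gives a standard Gaussian $Z_{>J_1}$, independent of $V_{\le J_1}$, with

$$
\mathbb E\|(V-Z)_{>J_1}\|_c^2\le Cc_{J_1}\,\varepsilon n\log(e/\varepsilon)\le C\varepsilon^{1-b/2}\log(e/\varepsilon)\,n^{1-b}.
$$

This cost is small, and $(Z_{\le J_1},Z_{>J_1})$ is standard Gaussian. The triangle inequality and (16) now give $\limsup n^{b-1}\mathcal W_n^2\le w$. This proves Theorem 3.1. □

## 4 The group-size threshold for empirical clouds

A cloud of empirical fluctuations differs from the Gaussian tangent law through both its finite size and its finite group size. For $s\ge d$ the two squared errors add, because they are carried by different frequencies whenever they are comparable.

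### 4.1 Additivity of the two errors

Let $\gamma$ be the law of $Z$, and let $\nu_{n,N}$ be the equal-mass empirical law of $N$ independent copies of $\xi$. Distances are taken in $\|\cdot\|_c$. Put $\mathsf L=\log N$ and $G_0(u)=c_*u^{-b}$. For a continuous positive profile $G\le Cu^{-b}$, define

$$
D(G)=\sup_{y>0}\frac{\int_0^\infty\mathsf B(yG(u))\,du-1}{y},\qquad
\mathsf B(a)=\min_{0\le\rho<1}\big\{-\tfrac12\log(1-\rho^2)+2a(1-\rho)\big\}.
$$

We use the following result of [1, Section 3.2]. Suppose centered Gaussian laws have covariance eigenvalues $v_{N,j}\le Cj^{-b}$, and that $\mathsf L^bv_{N,j}-G(j/\mathsf L)\to0$ uniformly for $j/\mathsf L$ in compact subsets of $(0,\infty)$. Then the mean squared $W_2$ distance from each law to its $N$-point empirical law is asymptotic to $D(G)\mathsf L^{1-b}$, and $0<D(G)<\infty$.

**Theorem 4.1.** *Let $s\ge d$. As $n,N\to\infty$ at any relative rate,*

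$$
\mathbb EW_2^2(\gamma,\nu_{n,N})\sim\mathcal W_n^2+D(G_0)(\log N)^{1-b}.
$$

*In particular, $(\log N)^{b-1}\mathbb EW_2^2(\gamma,\nu_{n,N})\to D(G_0)$ if and only if*

$$
\frac n{\log N\log\log N}\to\infty\quad(s=d),\qquad\qquad\frac n{(\log N)^{b-1}}\to\infty\quad(s>d).
$$

*For $d/2<s<d$, the condition $n/\log N\to\infty$ is sufficient for this limit.*

The heat-regularized circle laws of [1] inherit the sufficient condition. By [1, Section 2.3], their covariances are bounded in form by a constant times the unregularized one. Their fluctuations and Gaussian limits are therefore images of the unregularized ones under uniformly bounded linear maps. Their squared distance is thus $O(n^{-1}\log n)$, uniformly in small heat time. So the mean-square conclusions of [1, Theorem 2.5] hold once $n\gg\mathsf L\log\mathsf L$, in place of $n\gg(\mathsf L\log\mathsf L)^8$.

### 4.2 Separation of frequencies

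Take $N$ independent copies of an optimal coupling $(\xi,Z)$, and let $\nu'$ be the cloud of the Gaussian members. Then $\mathbb EW_2^2(\nu_{n,N},\nu')\le\mathcal W_n^2$. Convexity of the transport cost gives $\mathbb EW_2^2(\gamma,\nu_{n,N})\ge\mathcal W_n^2$.

Together with the triangle inequality, these bounds prove the asymptotic formula when $\mathsf L^{b-1}\mathcal W_n^2$ tends to $0$ or $\infty$. By Theorem 3.1, they also prove the assertion for $s<d$. Passing to subsequences, we may now assume that $s\ge d$ and $\mathcal W_n^2\asymp\mathsf L^{1-b}$.

Put $J=\lfloor\mathsf L/\log\mathsf L\rfloor$. Then $J\to\infty$, and $\log J\sim\log n$ if $s=d$. By (14), the optimal coupling of $\xi$ and $Z$ spends only $o(\mathsf L^{1-b})$ on the coordinates above $J$.

For the Gaussian cloud, apply the cited result to the smaller weights $\min(c_j,c_{\lceil\varepsilon\mathsf L\rceil})$. Their profile is $G_0(\max(u,\varepsilon))$, and its constant increases to $D(G_0)$ as $\varepsilon\downarrow0$, by monotone convergence. With these weights, the coordinates up to $J$ have expected cost at most $4Jc_{\lceil\varepsilon\mathsf L\rceil}=o(\mathsf L^{1-b})$ in any coupling. It follows that, for the original weights,

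$$
\mathbb EW_2^2(\gamma_{>J},\nu'_{>J})\sim D(G_0)\mathsf L^{1-b}.\tag{17}
$$

Thus the optimal coupling of $\gamma$ and $\nu'$ spends only $o(\mathsf L^{1-b})$ on the coordinates up to $J$.

Compose that coupling with the matching from $\nu'$ to $\nu_{n,N}$. By Cauchy–Schwarz on each side of $J$, the two displacements have expected inner product $o(\mathsf L^{1-b})$. This proves the upper bound.

For the lower bound, the full cost is at least the sum of the optimal costs on the two sides of $J$. The coordinates up to $J$ contribute at least $(1-o(1))\mathcal W_n^2$, by convexity and (14). Those above $J$ contribute at least $(1-o(1))D(G_0)\mathsf L^{1-b}$, by (17) and the triangle inequality. The thresholds now follow from Theorem 2.1. □

## Statements and disclosures

Sections 2 and 3 rely on no theorem of [1]. Section 4 uses the Gaussian sampling result and the form bound quoted there. We do not obtain a closed form for $\mathcal K_{d,s}$, or a necessary group-size condition when $s<d$.
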